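\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\NE}{\mathsf{N}^{\mathrm{E}}}
\newcommand{\Emb}{\mathsf{E}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Robustness Certificates for Implicit Neural Networks:\\
A Proof by One Comparison Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of an implicit neural network is the solution of a fixed-point
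equation. Jafarpour, Abate, Davydov, Bullo, and Coogan showed that, if a
weighted $\ell_\infty$-matrix measure of the weight matrix is below one, then
averaged iterations solve both this equation and an embedded equation of twice
the size. They also showed that the embedded solution encloses every state
reachable from a box of inputs.

This paper gives a short proof of their theorem, with the same hypotheses, step
sizes, and contraction factor. First, we derive a one-sided comparison
inequality for the averaged embedded map directly from the definitions. Second,
we read it in both directions to obtain contraction of both networks. Finally,
we evaluate it at the fixed points to obtain the enclosure. The only outside
result used is Banach's fixed-point theorem.
\end{abstract}

\section{Introduction}

To certify that a neural network is robust, one must bound its output over a
whole set of inputs. In a feedforward network, interval bounds can be passed
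from each layer to the next \citep{Gowal18}. In an implicit network
\citep{Bai19,ElGhaoui21}, the interval bounds satisfy a fixed-point equation of
their own. Two questions then arise: whether this equation has a unique,
computable solution, and whether that solution really bounds the state.

\citet[Theorem~1]{JADBC22} answer both questions under one condition on the
weight matrix. They use a norm estimate for the first question and a separate
order argument for the second. In this paper we show that a single elementary
inequality answers both.

\subsection*{Related works}

\paragraph{Implicit learning models.}
The well-posedness condition, the step size, and the contraction factor for the
original network come from \citet{JDPB21}. The embedded network and the theorem
proved below are due to \citet{JADBC22}. \citet[Section~V]{DJABC22} prove it
again by the same method, and the review by \citet{JDABC22} refers back to the
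first proof. These are the only proofs of the full result that we know.
Contraction in weighted $\ell_\infty$-norms has since been studied more
generally by \citet{DJPB23}, \citet{DPB25}, and \citet{DGF25}. In particular,
\citet{DPB25} show that the relevant worst-case matrix measure occurs at one of
the two extreme slopes of the activation. The maximum of two terms in our proof
reflects the same fact.

\paragraph{Order-preserving contractions.}
Obtaining a sup-norm estimate from order preservation and a bound on constant
shifts is an idea of \citet{Blackwell65}; see also \citet{CT80}. In dynamic
programming, the two properties are combined into one implication,
$x\le z+t\eta\Rightarrow Tx\le Tz+\rho t\eta$
\citep[Section~2.1]{Bertsekas18}. Our comparison inequality is a mixed monotone
version of this implication, and we claim no novelty for the principle. Its
closest relative in the present setting is \citet[Theorem~3]{DGF25}, which
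links shift bounds to contraction of averages for maps with Metzler Jacobians.

\paragraph{Mixed monotone system theory.}
Doubling the state to obtain an order-preserving system is a standard
construction \citep{ESS06,Coogan20}. \citet{AC20} use equilibria of the doubled
system to produce invariant boxes.

\subsection*{Contributions}

Our contribution is the proof of Theorem~\ref{thm:main}. We use the activation
through the one-sided bound $\phi(p)-\phi(p')\le\max\{0,p-p'\}$. After
averaging, this bound becomes a maximum of two linear expressions with
nonnegative coefficients. The resulting inequality~\eqref{eq:key} gives (i)
contraction of the embedded network, (ii) contraction of the original network,
and (iii) the enclosure. The proof needs no slope matrices, Jacobians, or
lemmas on matrix measures, and no induction along trajectories. We also check
that the contraction factor cannot be improved over the class of admissible
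activations.

\section{Mathematical preliminaries}

\paragraph{Vectors and matrices.}
Inequalities, maxima, and minima are taken entrywise. We write
$[B]^+=\max\{B,0\}$ and $[B]^-=\min\{B,0\}$, and omit the brackets for scalars.
We split a square matrix as $A=M-K$, where $M$ keeps the diagonal and the
nonnegative off-diagonal entries of $A$ and is zero elsewhere. Thus $K\ge0$,
and $M$ is nonnegative off the diagonal. In the notation of \citet{JADBC22},
$M=\lceil A\rceil^{\mathrm{Mzl}}$ and $K=-\lfloor A\rfloor^{\mathrm{Mzl}}$.

\paragraph{Norms and matrix measures.}
Fix $\eta\in\real^n_{>0}$. We abbreviate the norms
$\|\cdot\|_{\infty,[\eta]^{-1}}$ on $\real^n$ and
$\|\cdot\|_{\infty,I_2\otimes[\eta]^{-1}}$ on $\real^{2n}$ as
\[
 \|x\|=\max_i|x_i|/\eta_i,\qquad \|(x,\wh x)\|=\max\{\|x\|,\|\wh x\|\}.
\]
The weighted $\ell_\infty$-matrix measure of $A$ is the number
\[
 \mu=\mu_{\infty,[\eta]^{-1}}(A)
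 =\max_i\Big(A_{ii}+\sum_{j\ne i}\frac{\eta_j}{\eta_i}|A_{ij}|\Big).
\]
The matrix $M+K$ has diagonal entries $A_{ii}$ and off-diagonal entries
$|A_{ij}|$. By the definition of $\mu$,
\begin{equation}\label{eq:mu}
 (M+K)\eta\le\mu\eta .
\end{equation}

\paragraph{Mixed monotone mappings.}
A Lipschitz map $d:\real^{2n}\times\real^{2r}\to\real^n$ is a
\emph{decomposition function} for $\OF:\real^n\times\real^r\to\real^n$ if, for
all arguments and every index $i$,
\begin{enumerate}[label=(\alph*)]
\item $d(x,x,v,v)=\OF(x,v)$;
\item $d_i(x,\wh x,v,\wh v)\le d_i(z,\wh z,v,\wh v)$ whenever $x\le z$,
  $x_i=z_i$, and $\wh z\le\wh x$;
\item $d_i(x,\wh x,v,\wh v)\le d_i(x,\wh x,w,\wh w)$ whenever $v\le w$ and
  $\wh w\le\wh v$.
\end{enumerate}
In that case $\OF$ is called \emph{mixed monotone with respect to $d$}.

\section{Implicit neural networks}

We study the network with input $u\in\real^r$, state $x\in\real^n$, and output
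$y\in\real^q$ given by
\begin{equation}\label{eq:INN}
 x=\ON(x,u):=\Phi(Ax+Bu+b),\qquad y=Cx+c .
\end{equation}
Here $\Phi(p)=(\phi_1(p_1),\dots,\phi_n(p_n))$, and each $\phi_i$ is weakly
increasing and $1$-Lipschitz. We call such a $\Phi$ \emph{admissible}. The
difference $\phi_i(p_i)-\phi_i(p_i')$ is at most $0$ if $p_i\le p_i'$, and at
most $p_i-p_i'$ otherwise. Hence
\begin{equation}\label{eq:phi}
 \Phi(p)-\Phi(p')\le\max\{0,\,p-p'\}\qquad\text{for all }p,p'\in\real^n .
\end{equation}

\section{Robustness certificates via a comparison inequality}

\paragraph{Robustness of implicit neural networks.}
Following \citet{JADBC22}, define
\[
 \NE(x,\wh x,v,\wh v)=\Phi\big(Mx-K\wh x+[B]^+v+[B]^-\wh v+b\big).
\]
For an input box $[\ul u,\ol u]$, the \emph{embedded network} is the
fixed-point equation of the map
\[
 \Emb(\ul x,\ol x)=
 \big(\NE(\ul x,\ol x,\ul u,\ol u),\;\NE(\ol x,\ul x,\ol u,\ul u)\big).
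\]
For $\alpha\in(0,1]$, the \emph{$\alpha$-average maps} are
\begin{align*}
 \ON_\alpha(x,u)&=(1-\alpha)x+\alpha\ON(x,u),\\
 \NE_\alpha(x,\wh x,v,\wh v)&=(1-\alpha)x+\alpha\NE(x,\wh x,v,\wh v),\\
 \Emb_\alpha(\ul x,\ol x)&=
 \big(\NE_\alpha(\ul x,\ol x,\ul u,\ol u),\;
      \NE_\alpha(\ol x,\ul x,\ol u,\ul u)\big).
\end{align*}

\begin{theorem}[Robustness of implicit neural networks; \citealp{JADBC22}]
\label{thm:main}
For the network~\eqref{eq:INN},
\begin{enumerate}
\item\label{p:mixed} $\ON$ is mixed monotone with respect to $\NE$.
\end{enumerate}
Suppose further that $\mu=\mu_{\infty,[\eta]^{-1}}(A)<1$ for some
$\eta\in\real^n_{>0}$, and set
\[
 \alpha^*=\frac1{1-\min_i(A_{ii})^-},\qquad \rho_\alpha=1-\alpha(1-\mu^+).
\]
Then, for all $\ul u\le u\le\ol u$ and all $\alpha\in(0,\alpha^*]$,
\begin{enumerate}[start=2]
\item\label{p:E} $\Emb_\alpha$ is a contraction in
  $\|\cdot\|_{\infty,I_2\otimes[\eta]^{-1}}$ with factor $\rho_\alpha$, whose
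  minimum over $(0,\alpha^*]$ is
  \[
   \rho_{\alpha^*}=1-\frac{1-\mu^+}{1-\min_i(A_{ii})^-};
  \]
\item\label{p:N} $\ON_\alpha(\cdot,u)$ is a contraction in
  $\|\cdot\|_{\infty,[\eta]^{-1}}$ with the same factor;
\item\label{p:fixE} $\Emb$ has exactly one fixed point $(\ul x^*,\ol x^*)$, the
  iterates of $\Emb_{\alpha^*}$ converge to it from every point of
  $\real^{2n}$, and $\ul x^*\le\ol x^*$;
\item\label{p:fixN} $\ON(\cdot,u)$ has exactly one fixed point $x_u^*$, the
  iterates of $\ON_{\alpha^*}(\cdot,u)$ converge to it from every point of
  $\real^n$, and $\ul x^*\le x_u^*\le\ol x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v\le w$ and $\wh w\le\wh v$. Then $[B]^+(v-w)+[B]^-(\wh v-\wh w)\le0$,
so~\eqref{eq:phi} gives, for all $x,\wh x,z,\wh z\in\real^n$,
\begin{equation}\label{eq:base}
 \NE(x,\wh x,v,\wh v)-\NE(z,\wh z,w,\wh w)
 \le\max\big\{0,\;M(x-z)+K(\wh z-\wh x)\big\}.
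\end{equation}

Regarding part~\ref{p:mixed}, the map $\NE$ is Lipschitz because $\Phi$ is, and
(a) holds because $M-K=A$ and $[B]^++[B]^-=B$. If $x\le z$, $x_i=z_i$, and
$\wh z\le\wh x$, then the $i$th entry on the right of~\eqref{eq:base} is zero.
This gives both (b) and (c).

For the other parts, note that $0<\alpha\le\alpha^*$ gives $1-\alpha\ge0$ and
$1-\alpha+\alpha A_{ii}\ge0$ for all $i$. Thus
$P:=(1-\alpha)I_n+\alpha M\ge0$. Suppose that
\begin{equation}\label{eq:hyp}
 t\ge0,\qquad x-z\le t\eta,\qquad \wh z-\wh x\le t\eta .
\end{equation}
Multiply~\eqref{eq:base} by $\alpha$ and add $(1-\alpha)(x-z)$. All
coefficients on the right are then nonnegative, so \eqref{eq:hyp}
and~\eqref{eq:mu} yield the \emph{comparison inequality}
\begin{equation}\label{eq:key}
\begin{aligned}
 \NE_\alpha(x,\wh x,v,\wh v)-\NE_\alpha(z,\wh z,w,\wh w)
 &\le\max\big\{(1-\alpha)(x-z),\;P(x-z)+\alpha K(\wh z-\wh x)\big\}\\
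 &\le\max\{1-\alpha,\;1-\alpha+\alpha\mu\}\,t\eta\;=\;\rho_\alpha t\eta .
\end{aligned}
\end{equation}

Regarding parts~\ref{p:E} and~\ref{p:N}, take $(w,\wh w)=(v,\wh v)$ and
$t=\max\{\|x-z\|,\|\wh x-\wh z\|\}$. Then~\eqref{eq:hyp} holds, and it still
holds when $(x,\wh x)$ and $(z,\wh z)$ are exchanged. So~\eqref{eq:key} gives,
for all $v,\wh v$,
\[
 \|\NE_\alpha(x,\wh x,v,\wh v)-\NE_\alpha(z,\wh z,v,\wh v)\|
 \le\rho_\alpha\max\{\|x-z\|,\|\wh x-\wh z\|\}.
\]
Since $0\le\mu^+<1$, the factor $\rho_\alpha$ lies in $[0,1)$ and decreases
with $\alpha$. Applying the bound to the two blocks of $\Emb_\alpha$
proves~\ref{p:E}. Setting $\wh x=x$, $\wh z=z$, and $v=\wh v=u$
proves~\ref{p:N}.

Regarding parts~\ref{p:fixE} and~\ref{p:fixN}, a map and its $\alpha$-average
have the same fixed points. Banach's theorem therefore gives existence,
uniqueness, and convergence. Let $t\ge0$ be the least number such that
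$\ul x^*-x_u^*\le t\eta$ and $x_u^*-\ol x^*\le t\eta$. These two inequalities
are exactly~\eqref{eq:hyp} for each of the differences below, and
$\ul u\le u\le\ol u$ orders the inputs as required. By~\eqref{eq:key},
\begin{align*}
 \ul x^*-x_u^*&=\NE_\alpha(\ul x^*,\ol x^*,\ul u,\ol u)
               -\NE_\alpha(x_u^*,x_u^*,u,u)\le\rho_\alpha t\eta,\\
 x_u^*-\ol x^*&=\NE_\alpha(x_u^*,x_u^*,u,u)
               -\NE_\alpha(\ol x^*,\ul x^*,\ol u,\ul u)\le\rho_\alpha t\eta .
\end{align*}
Minimality forces $t\le\rho_\alpha t$. Hence $t=0$, that is,
$\ul x^*\le x_u^*\le\ol x^*$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The output certificate follows from part~\ref{p:fixN} and the signs of
  $[C]^\pm$. For every $u\in[\ul u,\ol u]$,
  \[
   [C]^+\ul x^*+[C]^-\ol x^*+c\;\le\;Cx_u^*+c\;\le\;[C]^+\ol x^*+[C]^-\ul x^*+c .
  \]
\item The arXiv statement of \citet{JADBC22} prints the range of step sizes as
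  $[0,\alpha^*]$. The endpoint $0$ would give the identity map, which is not a
  contraction. Their definition of the average and their proof both exclude it,
  as we do.
\end{enumerate}
\end{remark}

\paragraph{The minimum contraction factor.}
The original statement writes
$\operatorname{Lip}(\ON_{\alpha^*})=\rho_{\alpha^*}$. In its definitions and
its proof, this means that $\rho_{\alpha^*}$ is a valid Lipschitz constant,
which is what we have shown. It need not be the least one for a particular
activation: take $\Phi=0$ and $\mu>0$. The next lemma, which is not needed for
Theorem~\ref{thm:main}, shows that it is the least constant valid for all
admissible activations.

\begin{lemma}[Sharpness of the contraction factor]
Fix $A$ and $\eta$ with $\mu<1$. There is an admissible $\Phi$ such that, for
every $\alpha\in(0,\alpha^*]$, the least Lipschitz constants of
$\ON_\alpha(\cdot,u)$ and $\Emb_\alpha$ both equal $\rho_\alpha$.
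\end{lemma}

\begin{proof}
If $\mu\le0$, take $\Phi=0$. Both maps are then multiplication by
$1-\alpha=\rho_\alpha$. If $\mu>0$, let $\Phi$ be the identity. Then
$\ON_\alpha(\cdot,u)$ is affine with linear part $L=(1-\alpha)I_n+\alpha A$.
The diagonal of $L$ is nonnegative, so its induced norm is
$\max_i\sum_j|L_{ij}|\eta_j/\eta_i=1-\alpha+\alpha\mu=\rho_\alpha$. The linear
part of $\Emb_\alpha$ sends $(x,x)$ to $(Lx,Lx)$, so its norm is at least
$\rho_\alpha$. Theorem~\ref{thm:main}\ref{p:E} gives equality.
\end{proof}

\section{Theoretical comparisons}

We now compare the steps required by the available routes to
Theorem~\ref{thm:main}.

\paragraph{Method 1: Matrix measures and induction.}
\citet{JADBC22} and \citet{DJABC22} express increments of $\Phi$ through a
state-dependent diagonal matrix $\Theta$ of slopes and estimate the induced
norm of a $2n\times2n$ matrix. One lemma of \citet{JDPB21} converts this norm
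into a matrix measure, and another removes $\Theta$. An identity equates the
measure of the doubled matrix with that of $A$, and a bound on the diagonal
makes the step size independent of $\Theta$. The argument is then repeated for
$\ON$. A norm estimate carries no information about order, so the enclosure
needs a second argument. It introduces another slope matrix, checks the signs
of four coefficient matrices, compares the two iterations by induction, and
passes to the limit. Our condition $P\ge0$ is the case $\Theta=I_n$ of one of
those sign checks.

\paragraph{Method 2: General contraction theory.}
The contraction statements can also be approached through the general results
of \citet{DJPB23} or \citet[Theorems~1 and~4]{DGF25}. These apply to wider
classes of maps, through conditions on Jacobians that exist almost everywhere
by Rademacher's theorem. One must still verify those conditions for $\ON$ and
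$\Emb$, and then prove the enclosure.

\paragraph{Method 3: The comparison inequality.}
The proof above makes the one estimate~\eqref{eq:base} and averages it to
obtain~\eqref{eq:key}. The matrix measure enters only through its definition.
Because no absolute values are taken, the estimate retains the order
information that Method~1 has to recover. Contraction and enclosure are then
two choices of the number $t$: the distance between two pairs of states, and
the amount by which $x_u^*$ violates its bounds.

\subsection{A simple example}

For the weight matrix in \citet[Section~5.1]{JADBC22} and $\eta=(1,1)$, we have
$\mu=\frac12$ and $\alpha^*=\frac45$. At this step size,
\[
 A=\begin{bmatrix}-\frac14&-\frac14\\[2pt]\frac34&-\frac14\end{bmatrix},\qquad
 P=\begin{bmatrix}0&0\\[2pt]\frac35&0\end{bmatrix},\qquad
 \alpha^*K=\begin{bmatrix}0&\frac15\\[2pt]0&0\end{bmatrix}.
\]
With $\delta=x-z$ and $\wh\delta=\wh z-\wh x$, the first bound
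in~\eqref{eq:key} is the vector
\[
 \tfrac15\big(\max\{\delta_1,\wh\delta_2\},\;\max\{\delta_2,3\delta_1\}\big).
\]
If all entries of $\delta$ and $\wh\delta$ are at most $t\ge0$, then both
entries of this vector are at most $\frac35t$. This is the factor
$\rho_{\alpha^*}=\frac35$.

\section{Conclusions}

We proved the robustness theorem of \citet{JADBC22} from a one-sided bound on
the activation and Banach's theorem. Each constant in the statement has a
direct source in inequality~\eqref{eq:key}. The step size $\alpha^*$ is the
largest for which its coefficients are nonnegative, and the positive part
$\mu^+$ comes from the maximum of its two terms.

\end{document}
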